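# Reinforcement Learning for Continuous Stochastic Control Problems under Arbitrary Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Reinforcement Learning (RL) for a controlled diffusion that is observed at arbitrary stopping times. The rule producing these times is unknown. It may depend on the path, change at every step, and leave gaps that never shrink. We give a model-based algorithm and prove that it converges to the continuous-time optimal solution under every such rule that explores all states and controls. This extends the convergence theorem of Munos and Bourgine, and removes its hypotheses of diagonal dominance and of a drift bounded from below. For smooth problems we obtain finite-sample bounds, which are minimax up to logarithms when the mean gap is bounded from below. We also prove that some path-dependent rules force a larger error.

## 1 Introduction to RL with an unknown sampling rule

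The task of RL is to control a system whose dynamics is known only through its trajectories. Here the *state* $x(t)$ belongs to the closure of a bounded domain $O\subset\mathbb R^d$, the *control* $u(t)$ belongs to a compact set $U$, and

$$dx=f(x,u)\,dt+\sigma(x,u)\,dw, \tag{1}$$

where $w$ is a Brownian motion. Let $\tau$ be the exit time from $O$, let $0<\gamma<1$, and put $\mu=\ln(1/\gamma)$. Given a *running reinforcement* $r$ and a *boundary reinforcement* $R$, the *functional* and the *value function* are

$$J(x;u(\cdot))=E\Big[\int_0^\tau\gamma^t r(x(t),u(t))\,dt+\gamma^\tau R(x(\tau))\Big],\qquad V(x)=\sup_{u(\cdot)}J(x;u(\cdot)).$$

Controls are taken in the weak sense.

Munos and Bourgine [MB97] estimate $f$ and $a=\sigma\sigma'$ from the empirical moments of short transitions, and insert the estimates in a finite-difference scheme of step $\delta$. Their Theorem 3 asserts convergence to $V$ when the number of updates tends to infinity and then $\delta$ tends to 0. It requires durations of order $\delta$, a uniformly elliptic and diagonally dominant $a$, and a drift bounded from below.

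Later work gives error bounds for Q-learning [BK23, BKPY26], for high-order approximations of the generator [ZZZ25], and for off-policy learning with function approximation [Mou26, YZYZ26]. These results use a deterministic time step, and reach the continuous-time solution as this step tends to 0. In statistics, a fixed step has been treated for scalar diffusions [GHR04] and for a class of reversible ones [Nic24], and independent random steps for scalar diffusions [CT16]. Sampling times that depend on the path have been studied in parametric models [DG04] and at high frequency [LMR+14].

Such times arise whenever a sensor reports on an event, such as the crossing of a threshold. They bias the empirical moments. If the rule is unknown and changes over time, there is also no fixed transition kernel to estimate. We show that $V$ can still be learned. To our knowledge, this is the first nonparametric convergence result, for the value function or for the coefficients, that allows arbitrary non-anticipating sampling.

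*Section 2* introduces equations that hold for every sampling rule and determine the dynamics. *Section 3* gives the algorithm and the main theorems. Their proofs are in *appendices A and B*.

## 2 A Temporal-Difference scheme

We write $\|\cdot\|_s$ for the Hölder norm of order $s$ on $\bar O$, and $\|\cdot\|_{s,\mathbb R^d}$ for the same norm on $\mathbb R^d$. For integer $s$ this is the $W^{s,\infty}$ norm. For a pair $\theta=(f,a)$, let

$$L_\theta v=f\cdot\nabla v+\tfrac12\sum_{i,j}a_{ij}v_{x_ix_j}.$$

Let $\Theta$ be the set of pairs with $\|\theta\|_{\beta,\mathbb R^d}\le M$ and $a\ge\lambda I$, where $\beta$, $M$ and $\lambda>0$ are known. This set is convex, and compact for locally uniform convergence.

We assume that $\theta_u=(f(\cdot,u),a(\cdot,u))\in\Theta$ for every $u$, that $f,a,r$ are continuous, and that $r$ is Lipschitz in $x$ uniformly in $u$. We consider two levels of regularity, the first being that of [MB97]:

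- **(H0)** $\beta=2$, $\partial O$ is $C^2$ and $R$ is Lipschitz. We then put $s=9/2$.
- **(H1)** $\beta>2$ is not an integer, $\partial O$ is $C^{\beta+2}$ and $R$ is $C^3$. We then put $s=\beta+2$.

**Theorem 1 (Hamilton-Jacobi-Bellman; see [Saf88], [Kry80])** *Under either hypothesis, $V$ is the unique solution in $C^2(O)\cap C(\bar O)$ of*

$$\sup_u\,[\,r(\cdot,u)+(L_{\theta_u}-\mu)V\,]=0\ \text{ in }O,\qquad V=R\ \text{ on }\partial O. \tag{2}$$

*Its $C^2$ norm on each compact subset of $O$ is bounded uniformly over the control set and the choice of the $\theta_u\in\Theta$. Under (H1), the same is true on $\bar O$.*

Fix an open ball $\mathcal B\supset\bar O$. Let $g_1,g_2,\dots$ be the monomials, scaled to have norm 1 in $C^s(\bar{\mathcal B})$. The *test functions* $h_i^\theta$ are the solutions of

$$(L_\theta-\mu)h_i^\theta=0\ \text{ in }O,\qquad h_i^\theta=g_i\ \text{ on }\partial O.$$

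While the control is held at $u$, the function $h=h_i^{\theta_u}$ satisfies, for every stopping time $\tau'\le\tau$,

$$E\big[\gamma^{\tau'}h(x(\tau'))-h(x(0))\big]=0. \tag{3}$$

This *temporal difference* involves only the duration and the two ends of the transition. We shall learn the test functions from (3), and then recover the dynamics by the following theorem.

**Theorem 2 (Identification)** *Let $\theta\in\Theta$, and let $\zeta$ be a pair formed of a vector and a symmetric matrix. If $x\in O$ and $L_\zeta h_i^\theta(x)=0$ for all $i$, then $\zeta=0$. Under (H1), there are $m$ and $C$, independent of $\theta$ and $\zeta$, such that*

$$|\zeta|\le C\max_{i\le m}|L_\zeta h_i^\theta(x)|\qquad\text{for all }x\in\bar O. \tag{4}$$

**Remark 1** *Martingale equations like (3) are used in [KS99] for parametric estimation and in [BD94, JZ22] for policy evaluation. The fact that one mean-value identity per point can characterize a solution goes back to the converse of Gauss's theorem [Kel34]. Theorem 2 follows the method of Bal and Uhlmann [BU13]. The main new step is Lemma 2, a maximum principle for empirical temporal differences that is uniform over sampling rules.*

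## 3 The learning algorithm

Let $\Sigma^\delta=\delta\mathbb Z^d\cap O$. Each $\xi\in\Sigma^\delta$ has a Borel *cell* $N(\xi)$, with $\xi\in N(\xi)\subset O\cap\bar B(\xi,k_N\delta)$. Let $U^\delta\subset U$ be finite sets that become dense as $\delta\to0$, so that

$$\kappa_\delta=\sup_{u\in U}\min_{u'\in U^\delta}\big(\|\theta_u-\theta_{u'}\|_0+\|r(\cdot,u)-r(\cdot,u')\|_0\big)\to0 .$$

A *sampling rule* is any sequence of transitions such that:

- $t_1\le t_1+\tau_1\le t_2\le t_2+\tau_2\le\dots$ are finite stopping times of a filtration in which $w$ is a Brownian motion;
- the starting point $x_k\in O$ and the control $u_k\in U^\delta$ are determined at time $t_k$;
- during $[t_k,t_k+\tau_k]$ the state follows (1) with control $u_k$, and the transition ends at a point $y_k$, at the latest on reaching $\partial O$.

Anything may happen between transitions. The learner sees only $(x_k,u_k,\tau_k,y_k)$. We call the rule *local* if transitions starting in $N(\xi)$ never leave $\bar B(\xi,k_N\delta)$.

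The *weight* of a transition is $\omega_k=1-\gamma^{\tau_k}$ if $y_k\in O$, and $\omega_k=1$ if $y_k\in\partial O$. With $I_n(\xi,u)=\{k\le n:x_k\in N(\xi),\,u_k=u\}$, put

$$T_n(\xi,u)=\sum_{k\in I_n(\xi,u)}\omega_k,\qquad D_nv(\xi,u)=\frac1{T_n(\xi,u)}\sum_{k\in I_n(\xi,u)}\big[\gamma^{\tau_k}v(y_k)-v(x_k)\big].$$

The amount of exploration and the mean weight are measured by

$$T_n=\min_{\xi,u}T_n(\xi,u),\qquad \bar\omega_n=\min_{\xi,u}\frac{T_n(\xi,u)}{|I_n(\xi,u)|}\le1 .$$

Let $\mathcal S^\delta$ be the space of tensor-product splines of degree $\lceil s\rceil+1$, with simple knots on $\delta\mathbb Z^d$ and support in $\mathcal B$. The algorithm has two parameters $b$ and $B$. Once $T_n\ge1$, it performs three steps.

1. *Test functions.* For $u\in U^\delta$ and $i\le1/\delta$, choose $\tilde h_{i,u}$ minimizing $\max_\xi|D_nv(\xi,u)|$ over
$$\{v\in\mathcal S^\delta:\ \|v\|_{s,\mathbb R^d}\le B,\ \ |v-g_i|\le b\text{ on }\partial O\}.$$
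2. *Model.* Under (H1), choose $\tilde\theta_u\in\Theta$ minimizing $\max_i\|(L_\theta-\mu)\tilde h_{i,u}\|_0$. Under (H0), minimize $\max_i\|h_i^\theta-\tilde h_{i,u}\|_0$ instead.
3. *Control.* Let $\tilde V_n$ solve (2) for the model $(\tilde\theta_u)_{u\in U^\delta}$, and let $\tilde u_n$ be a Borel feedback attaining the maximum.

Under (H1), steps 1 and 2 are convex programs. We measure the error by

$$\mathcal E_n=\|\tilde V_n-V\|_0+\|V-J(\cdot\,;\tilde u_n)\|_0 .$$

Here $J$ is computed along any weak solution of the true dynamics with feedback $\tilde u_n$; such solutions exist [Kry80].

**Theorem 3 (Convergence for every sampling rule)** *Assume (H0). For every $\varepsilon>0$ there are $b,B,\Delta>0$ with the following property. For every $\delta\le\Delta$ and every sampling rule, almost surely on the event $\{T_n\to\infty\}$,*

$$\mathcal E_n\le\varepsilon\quad\text{for all large }n.$$

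**Theorem 4 (Rate of convergence)** *Assume (H1). Let $B$ be a sufficiently large constant and $b=B\delta^s$. There are $C,\Delta>0$, depending only on $O,\gamma,\beta,\lambda,M,k_N,B$ and the norms of $r$ and $R$, with the following property. For $\delta\le\Delta$, $0<p<1$ and every sampling rule, with probability at least $1-p$, for all $n$ such that $T_n\ge1$,*

$$\mathcal E_n\le C\big(\kappa_\delta+H_n^\beta+\eta_n^{\beta/(\beta+2)}\big),$$

*where*

$$H_n=\min\Big(\delta^{1/3},\frac{\delta}{\sqrt{\bar\omega_n}}\Big),\qquad \eta_n=\sqrt{\frac{\ln\big(|U^\delta|T_n/(p\delta)\big)}{T_n}} .$$

*If the rule is local, then also $\mathcal E_n\le C(\kappa_\delta+\delta^\beta+\eta_n)$. The same bounds, without $\kappa_\delta$, hold for $\max_{u\in U^\delta}\|\tilde\theta_u-\theta_u\|_0$.*

Suppose that $U$ is finite and that a total weight $S$ is spread evenly, so that $T_n\ge cS\delta^d$. The best choice of $\delta$ then gives:

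| Sampling rule | Order of the error bound |
|---|---|
| arbitrary | $(\ln S/S)^{\beta/(2\beta+3d+4)}$ |
| arbitrary, with $\bar\omega_n\ge c$ | $(\ln S/S)^{\beta/(2\beta+d+4)}$ |
| local | $(\ln S/S)^{\beta/(2\beta+d)}$ |

In the second line, $S$ is comparable to the number of transitions. The next theorem shows that this line is optimal up to logarithms. It also shows that $H_n$ cannot be replaced by $\delta$ for general rules.

**Theorem 5 (Lower bounds)** *Assume (H1), $U=\{0,1\}$, and that $\Theta$ contains a $C^\beta$ neighbourhood of $(0,I)$. Let $R(x)=x^1$ be the first coordinate, and let $r=\mu x^1$.*

*(a) Let $d\ge2$. Observe $N$ independent transitions with prescribed starting points and controls, each stopped at time 1 or on exit. For $N$ large and any estimator $\hat V$, there is a problem for which, with probability at least $1/3$,*

$$\|\hat V-V\|_0\ge c\,N^{-\beta/(2\beta+d+4)}/\ln N .$$

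*(b) Let $O=(-1,1)$. For every small $\delta$ there are a sampling rule with $T_n\to\infty$ and two problems whose entire data have the same law, but whose value functions differ by at least $c\,\delta^{2\beta/3}(\ln\frac1\delta)^{-1-\beta/3}$.*

**Remark 2** *In [MB97] a transition must last at least $k_1\delta$ and also remain in a set of diameter $k_N\delta$. Keeping only such transitions anticipates the path, and makes the covariance estimate of that paper $O(\delta)$. So one of the two requirements has to be relaxed. Both options are covered here: durations of order $\delta$ give $H_n=O(\sqrt\delta)$, and stopping at the edge of the cell is a local rule.*

**Remark 3** *We treat $r$ and $R$ as given. Replacing them by estimates of the same regularity adds at most a constant times their uniform error to $\mathcal E_n$. With the noiseless observations assumed in [MB97], Lipschitz interpolation has error $O(\delta)$, so Theorem 3 is unchanged. Step 3 uses no further data.*

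## 4 Conclusion

The solution of a uniformly elliptic exit-time problem can be learned from any non-anticipating observations that explore every cell and control. The learner needs neither short transitions nor a model of the sampling rule. When the mean weight is bounded from below, the rate equals, up to logarithms, the best one possible with a known periodic clock.

Two questions are left open. For unrestricted rules, the best exponent of $\delta$ valid in all dimensions lies between $\beta/3$ and $2\beta/3$, and we have not determined it. Also, our algorithm stores its transitions, and an incremental version would be useful.

## A Appendix: proof of the convergence

In A.1 and A.2, constants do not depend on $b$ or $B$. We take $\delta$ small, with $B\delta^s\le b$. We use Schauder estimates [GT01] and the interpolation inequality

$$\|v\|_j\le C\big(\ell^{-j}\|v\|_0+\ell^{q-j}\|v\|_q\big),\qquad 0\le j<q,\quad 0<\ell\le1. \tag{5}$$

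We also use the exterior-ball barrier, which gives, for all models in $\Theta$ and all controls,

$$E_x\tau\le C\operatorname{dist}(x,\partial O). \tag{6}$$

### A.1 Estimation error of the temporal differences

Fix $u$. Write $L=L_{\theta_u}$, $h_i=h_i^{\theta_u}$, $\tilde h_i=\tilde h_{i,u}$ and $|Dv|=\max_\xi|D_nv(\xi,u)|$. We drop the index $n$ from $H_n$, $\eta_n$ and $\bar\omega_n$.

**Comparison functions.** If $B$ is large enough, there are deterministic functions $\bar h_i$ and splines $h_i^\delta\in\mathcal S^\delta$, all of norm at most $B$ in $C^s(\mathbb R^d)$, such that

$$\|\bar h_i-h_i\|_0\le \tfrac b2,\qquad\|(L-\mu)\bar h_i\|_0\le b,\qquad \|h_i^\delta-\bar h_i\|_j\le\tfrac B2\delta^{s-j}\quad(j=0,1,2). \tag{7}$$

Under (H1), Schauder's estimate gives $\|h_i\|_s\le C$. We take for $\bar h_i$ an extension of $h_i$ supported in a fixed compact subset of $\mathcal B$. The required $B$ is then independent of $b$.

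Under (H0), solve the equation of $h_i$ on the $\rho$-neighbourhood of $O$, with data $g_i$. By Itô's formula and (6) for that domain, the solution is within $C\rho$ of $g_i$ on $\partial O$. It is therefore within $C\rho$ of $h_i$ on $\bar O$. Its $C^{5/2}$ norm near $\bar O$ is bounded in terms of $\rho$. Taking $\rho$ small, mollifying and cutting off gives $\bar h_i$. The required $B$ depends on $b$, but not on $\theta_u$, $i$ or $\delta$.

In both cases $h_i^\delta$ is the spline quasi-interpolant of $\bar h_i$. This operator is bounded on $C^s$, and its error in $C^j$ is at most $C\delta^{s-j}$ times the $C^s$ norm [Sch81]. By (7), $h_i^\delta$ is feasible in step 1.

**Martingales.** Fix $\xi$. Write $I=I_n(\xi,u)$ and $T=T_n(\xi,u)$, and let $X_k(t)$, $0\le t\le\tau_k$, be the path of transition $k$. Set

$$\mathcal M(\phi)=\sum_{k\in I}\int_0^{\tau_k}\gamma^t\,\phi\cdot\sigma(X_k(t),u)\,dw(t_k+t).$$

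Since $\sum_{k\in I}\int_0^{\tau_k}\gamma^tdt\le T/\mu$, the bracket of $\mathcal M(\phi)$ is at most $CT$ when $|\phi|\le C$. We use the following bounded predictable integrands:

- $X_k-x_k$;
- $\nabla\bar h_i(X_k)/B$ and $\nabla h_i^\delta(X_k)/B$, for $i\le1/\delta$;
- $1_Q(z)((z-\xi)/\delta)^\alpha$ times a coordinate vector, with $z=x_k$ or $z=X_k$. Here $Q$ is a half-open lattice cube meeting $\bar B(\xi,k_N\delta)$, and each $\alpha_j\le\lceil s\rceil+1$.

Over all pairs $(\xi,u)$, this gives $\Lambda\le C|U^\delta|\delta^{-d-1}$ continuous local martingales. Such a martingale reaches $\pm z$ before its bracket exceeds $v$ with probability at most $2\exp(-z^2/2v)$. Apply this for every $j\ge0$ with $v=C2^{j+1}$ and $z^2=2v\ln(2^{j+2}\Lambda/p)$. We obtain an event of probability at least $1-p$ on which

$$|\mathcal M(\phi)|\le C\eta T \tag{8}$$

for all these integrands, all pairs, and all $n$ with $T_n\ge1$. We work on this event from now on.

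Let $v\in\mathcal S^\delta$ with $\|v\|_{s,\mathbb R^d}\le2B$. On each cube $Q$ above, $\nabla v$ is a polynomial in $(z-\xi)/\delta$ with coefficients at most $CB$. Hence, simultaneously for all such $v$,

$$|\mathcal M(\nabla v(x_k))|\le CB\eta T,\qquad\text{and, for local rules,}\quad|\mathcal M(\nabla v(X_k))|\le CB\eta T. \tag{9}$$

**Consistency.** Itô's formula gives

$$T\,D_nv(\xi,u)=\sum_{k\in I}\int_0^{\tau_k}\gamma^t(L-\mu)v(X_k)\,dt+\mathcal M(\nabla v(X_k)). \tag{10}$$

We can apply (10) directly to $h_i^\delta$. We can also apply it to $\bar h_i$, and use $|h_i^\delta-\bar h_i|\le B\delta^s$ at the $2|I|$ end points. By (7) and (8), the better of the two bounds is

$$|D\tilde h_i|\le|Dh_i^\delta|\le C\big(b+B\eta+B\min(\delta^{s-2},\delta^s/\bar\omega)\big). \tag{11}$$

The minimum is at most $H^s$, because $s\ge3$ and $\bar\omega\le1$.

### A.2 Estimation of $\|\tilde h_i-h_i\|_0$

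The first lemma is elementary. It is suggested by the sum-of-squares decomposition of Fefferman and Phong [FP78].

**Lemma 1** *Let $\varphi\ge0$ on $\mathbb R$, with $\varphi(0)\le A$ and $|\varphi''''|\le24A'$. Then*

$$\varphi(0)+\varphi'(0)t-\varphi(t)\le7\sqrt{AA'}\,t^2\qquad\text{for all }t.$$

*Proof.* By scaling, take $A=A'=1$. Let $P$ be the cubic Taylor polynomial of $\varphi$ at 0, plus $t^4$. Then $0\le\varphi\le P\le\varphi+2t^4$. Thus $P(t)=|z_0+z_1t+t^2|^2$ for complex numbers $z_0,z_1$ with $|z_0|\le1$. Expanding,

$$\varphi(0)+\varphi'(0)t-\varphi(t)\le t^2\big(2+2t^2-|z_1+t|^2\big).$$

This is at most $4t^2$ if $|t|\le1$ or $|z_1|\ge3|t|$. In the remaining case, $\varphi\ge0$ bounds the left side by $1+2|z_1||t|\le7t^2$. ∎

**Lemma 2 (Empirical maximum principle)** *If $\eta\le1$, every $e\in\mathcal S^\delta$ with $\|e\|_{s,\mathbb R^d}\le2B$ satisfies*

$$\|e\|_0\le C\Big(\max_{\partial O}|e|+|De|+B(H^s+\eta)\Big).$$

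*Proof.* Changing the sign of $e$ if necessary, let $W=\|e\|_0=e(x_*)$. Put $\ell=KH$, where $K$ is a large constant chosen at the end. For small $\delta$ we have $K\delta\le\ell\le1$. We may assume that $W\ge B\ell^s$ and $W\ge4\max_{\partial O}|e|$, since otherwise the conclusion holds. In what follows, $C$ does not depend on $K$.

*Behaviour near the maximum.* By (5), $\|e\|_j\le CW\ell^{-j}$ for $j\le4$. Extend $e|_{\bar O}$ to $\mathbb R^d$ by Stein's operator, which is bounded on every $W^{j,\infty}$ [Ste70]. Outside $O$ and within distance $c\ell$ of it, the extension is at most $W/4+CcW\le W$ if $c$ is small. Multiply it by a cutoff at this scale, equal to 1 on $\bar O$, and subtract the result from $W$. We obtain a function $v$ with

$$v\ge0\text{ on }\mathbb R^d,\qquad v=W-e\text{ on }\bar O,\qquad v(x_*)=0,\qquad|\nabla^jv|\le CW\ell^{-j}\quad(j\le4).$$

Choose $\xi\in\Sigma^\delta$ within $C\delta$ of $x_*$. Since $\nabla v(x_*)=0$, for $k\in I$ we have

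$$v(x_k)\le CW\delta^2/\ell^2,\qquad|\nabla e(x_k)|\le CW\delta/\ell^2 . \tag{12}$$

In particular $e(x_k)\ge W/2$ when $K$ is large.

*Increments.* We claim that there are numbers $Z_k\ge e(y_k)-e(x_k)$ such that

$$|Z_k|\le CW/K^2,\qquad\sum_{k\in I}\gamma^{\tau_k}Z_k\le C(W/K^2+B\eta)\,T. \tag{13}$$

Suppose first that $H=\delta/\sqrt{\bar\omega}$. Then $e(y_k)-e(x_k)\le v(x_k)\le CW\bar\omega/K^2$. Take this last quantity as $Z_k$, and use $|I|\bar\omega\le T$.

Suppose next that $H=\delta^{1/3}$, so that $\delta/\ell^3=K^{-3}$. Apply Lemma 1 to $v$ on the line through $x_k$ and $y_k$, with $A=CW\delta^2/\ell^2$ and $A'=CW/\ell^4$. It shows that we may take

$$Z_k=\nabla e(x_k)\cdot(y_k-x_k)+CWK^{-3}|y_k-x_k|^2 .$$

By (12), $|\nabla e(x_k)|\le CWK^{-3}$. As $O$ is bounded, the first part of (13) follows. Itô's formula for $\gamma^t(X_k-x_k)$ and $\gamma^t|X_k-x_k|^2$, together with (8) and (9), gives

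$$\sum_{k\in I}\gamma^{\tau_k}\nabla e(x_k)\cdot(y_k-x_k)\le C(WK^{-3}+B\eta)T,\qquad\sum_{k\in I}\gamma^{\tau_k}|y_k-x_k|^2\le CT .$$

This proves (13).

*Summation.* For $K$ large, every $k\in I$ satisfies

$$\gamma^{\tau_k}e(y_k)-e(x_k)\le-\omega_kW/8+\gamma^{\tau_k}Z_k .$$

Indeed, if $y_k\in O$, the left side equals $-\omega_ke(x_k)+\gamma^{\tau_k}(e(y_k)-e(x_k))$. If $y_k\in\partial O$, it is at most $-W/4$, while $|Z_k|\le W/8$. Summing over $I$ and dividing by $T$,

$$-|De|\le-W/8+CW/K^2+CB\eta .$$

Choosing $K$ with $C/K^2\le1/16$ ends the proof. ∎

Apply Lemma 2 to $e=\tilde h_i-h_i^\delta$, which satisfies $|e|\le2b$ on $\partial O$. With (7) and (11) we get, whenever $\eta\le1$,

$$\|\tilde h_i-h_i\|_0\le C_*\big(b+B(H^s+\eta)\big), \tag{14}$$

where $C_*$ does not depend on $b$ or $B$.

### A.3 Identification of the model

We prove Theorem 2, using the Runge property [Lax56]: a solution of $(L_\theta-\mu)h=0$ near a closed ball contained in $\mathcal B$ is a limit, in $L^2$ of that ball, of solutions on $\mathcal B$. This property holds when the adjoint operator has unique continuation. That is the case here, since the adjoint has Lipschitz principal coefficients and bounded lower-order coefficients [Hör85, §17.2]. For $d=1$, solutions simply extend.

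Suppose that $L_\zeta h_i^\theta(x)=0$ for all $i$, where $x\in O$, or $x\in\bar O$ under (H1). A solution $h$ on $\mathcal B$ is $C^3$, so it is a limit of polynomials in $C^3(\bar O)$. The solutions on $O$ with these polynomial data are linear combinations of the $h_i^\theta$. By the maximum principle and Schauder estimates, they converge to $h$ at $x$ together with two derivatives. Hence $L_\zeta h(x)=0$. By the Runge property and interior estimates, this equality extends to every solution defined near $x$.

If $\zeta\ne0$, choose a quadratic polynomial $q$ with $L_\zeta q(x)=1$. Since $\mu>0$, its constant term can be adjusted so that $(L_\theta-\mu)q(x)=0$. Let $q_\rho$ be the solution on $B(x,\rho)$ with boundary values $q$. The function $(L_\theta-\mu)q$ is Lipschitz and vanishes at $x$, so the scaled Schauder estimate gives $\|q_\rho-q\|_{C^2}=O(\rho)$. Thus $L_\zeta q_\rho(x)\neq0$ for small $\rho$, a contradiction.

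Finally, suppose that (4) fails for every $m$ and $C$. Then there are $\theta_j$, $x_j$ and unit pairs $\zeta_j$ with $\max_{i\le j}|L_{\zeta_j}h_i^{\theta_j}(x_j)|\to0$. Under (H1), the map $\theta\mapsto h_i^\theta$ is continuous into $C^2(\bar O)$, by the uniform $C^s$ bound and uniqueness. A limit point of $(\theta_j,x_j,\zeta_j)$ contradicts what we have just proved. ∎

### A.4 Convergence of the algorithm

Put $\epsilon=\max_{u\in U^\delta}\|\tilde\theta_u-\theta_u\|_0$. On a set where the $C^2$ norm of $\tilde V_n$ is at most $A$, equation (2) for the fitted model gives

$$r(\cdot,u)+(L_{\theta_u}-\mu)\tilde V_n\ \begin{cases}\le C(1+A)(\epsilon+\kappa_\delta)&\text{for all }u\in U,\\ \ge-CA\epsilon&\text{for }u=\tilde u_n(x).\end{cases} \tag{15}$$

**Proof of Theorem 4.** Constants may now depend on $B$. By Theorem 1, (15) holds on $\bar O$ with $A=C$. Itô's formula yields $V\le\tilde V_n+C(\epsilon+\kappa_\delta)$ and $J(\cdot\,;\tilde u_n)\ge\tilde V_n-C\epsilon$. Since $J(\cdot\,;\tilde u_n)\le V$, we get $\mathcal E_n\le C(\epsilon+\kappa_\delta)$.

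It remains to bound $\epsilon$. As $\Theta$ is bounded, we may assume that $\eta$ is small. From (14), the bound $\|\tilde h_i-h_i\|_s\le C$ and (5),

$$\|\tilde h_i-h_i\|_2\le C\big(H^\beta+\eta^{\beta/(\beta+2)}\big). \tag{16}$$

Let $F_i=(L-\mu)\tilde h_i$. Step 2 ensures that $\|L_{\tilde\theta_u-\theta_u}\tilde h_i\|_0\le2\max_j\|F_j\|_0$. For $\delta\le1/m$, inequality (4) therefore gives

$$\|\tilde\theta_u-\theta_u\|_0\le C\max_i\|F_i\|_0+C\|\tilde\theta_u-\theta_u\|_0\max_i\|\tilde h_i-h_i\|_2 .$$

By (16), the last term can be absorbed on the left when $\delta$ and $\eta$ are small. Since $F_i=(L-\mu)(\tilde h_i-h_i)$, (16) also bounds $\|F_i\|_0$. This proves the general estimate.

Now let the rule be local. Consider the points $\xi$ with $\bar B(\xi,k_N\delta)\subset O$. Every point of $\bar O$ is within $C\delta$ of one of them. No transition from their cells exits, so $T=\mu\sum_{k\in I}\int_0^{\tau_k}\gamma^tdt$. By (9), (10) and (11), a weighted average of $F_i$ over each such ball is $O(\delta^\beta+\eta)$. Hence

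$$\|F_i\|_0\le C(\delta^\beta+\eta)+C\delta\|F_i\|_1 .$$

We have $\|F_i\|_\beta\le C$. Using (5) with $\ell$ a large multiple of $\delta$ gives $\|F_i\|_0\le C(\delta^\beta+\eta)$, as required. ∎

**Proof of Theorem 3.** Let $x$ be within distance $\rho$ of a point $\bar x\in\partial O$. By (6), the expected payoff from $x$ is within $C\sqrt\rho$ of $R(\bar x)$, for every model and control. In particular this holds for $\tilde V_n(x)$. Use (15) and Itô's formula until the state first comes within distance $\rho$ of $\partial O$. We obtain

$$\mathcal E_n\le C(\rho)(\epsilon+\kappa_\delta)+C\sqrt\rho .$$

It is therefore enough to make $\epsilon$ smaller than any prescribed $\varepsilon_1>0$.

The map $\theta\mapsto h_i^\theta$ is continuous into $C(\bar O)$, by interior estimates, (6) and uniqueness. By Theorem 2, two models with the same test functions agree on $O$. By compactness there is $b>0$ such that, for $\theta,\theta'\in\Theta$,

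$$\max_{i\le1/b}\|h_i^\theta-h_i^{\theta'}\|_0\le6C_*b\quad\Longrightarrow\quad\|\theta-\theta'\|_0\le\varepsilon_1 .$$

Choose $B$ as in A.1. Then choose $\Delta\le b$ small enough for the preceding steps, with $B\Delta^{s/3}\le b$.

If $T_n\to\infty$, then eventually $\eta\le1$ and $B\eta\le b$, so (14) gives $\|\tilde h_i-h_i\|_0\le3C_*b$. Step 2 then gives $\|h_i^{\tilde\theta_u}-h_i\|_0\le6C_*b$, whence $\epsilon\le\varepsilon_1$. This holds outside an event of probability at most $p$. Since $b,B,\Delta$ do not depend on $p$, it holds almost surely. ∎

## B Appendix: proof of the lower bounds

### B.1 The value of a small perturbation

Control 0 will always have $\theta_0=(0,I)$. Suppose that control 1 satisfies

$$|f|+\ell|\nabla f|+\ell^{-1}|a-I|\le C\ell^\beta$$

for a small $\ell$. Let $G$ be the Dirichlet Green function of $\mu-L_{\theta_0}$. Put $\psi=\int G(\cdot,z)f_1^+(z)\,dz$, where $f_1^+$ is the positive part of the first component of $f$. Then $\|\psi\|_1\le C\ell^\beta$ and $\|\psi\|_2\le C\ell^{\beta-1}$.

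Insert $x^1+\psi$ in (2). Control 0 gives $-f_1^+$, and control 1 gives $f_1-f_1^++O(\ell^{2\beta})$. Their maximum is $O(\ell^{2\beta})$. By comparison,

$$V(x)=x^1+\int_O G(x,z)f_1^+(z)\,dz+O(\ell^{2\beta}). \tag{17}$$

### B.2 Proof of Theorem 5(a)

We use the moment-matching method of [LNS99, CL11]. It provides, for each $m$, probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $m$ moments and with $\int|t|\,d(\nu_1-\nu_0)\ge c/m$.

**The models.** Put $\ell=N^{-1/(2\beta+d+4)}$ and fix a closed cube $Q\subset O$. Choose a number of order $\ell^{-d}$ of disjoint balls $B_j=B(z_j,\ell)\subset Q$. After discarding half of them, each contains at most $CN\ell^d$ starting points.

Let $\chi\neq0$ be smooth and radial, with compact support in the open unit ball. For $t=(t_j)$ with $|t_j|\le1$, let $\Psi_t$ rotate each $x\in B_j$ about $z_j$, in the first two coordinates, by the angle

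$$c_0t_j\ell^{\beta+1}\chi\big((x-z_j)/\ell\big).$$

Elsewhere $\Psi_t$ is the identity. It preserves volume and each ball, and its inverse is $\Psi_{-t}$.

Under control 1, let the state be the image of a Brownian motion by $\Psi_t$. By Itô's formula, this model satisfies the bounds of B.1, and it belongs to $\Theta$ if $c_0$ is small. On $B_j$,

$$f_1(x)=c_0t_j\ell^\beta F\big((x-z_j)/\ell\big)+O(\ell^{2\beta+1}),$$

where $F$ is $-\frac12$ times the Laplacian of the product of $\chi$ with the second coordinate. This function is odd and nonzero. For a fixed $x_*\in O\setminus Q$, (17) gives

$$V(x_*)=x_*^1+c\,\ell^{\beta+d}\sum_jG(x_*,z_j)|t_j|+O(\ell^{\beta+1}).$$

Draw the $t_j$ independently, all from $\nu_0$ or all from $\nu_1$. Since $G(x_*,\cdot)$ is bounded above and below on $Q$, the two means of the middle term differ by at least $c\ell^\beta/m$. Its standard deviation is $O(\ell^{\beta+d/2})$.

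**The laws of the data.** Let $q(x;\cdot)$ be the density of the outcome $(\tau_k,y_k)$ for a Brownian motion started at $x$. It consists of the killed heat kernel on $\{1\}\times O$ and the exit density on $(0,1)\times\partial O$. Under control 1, the density becomes $q(\Psi_{-t}x;\tau,\Psi_{-t}y)$.

These kernels solve the heat equation in $x$. The killed kernel also solves it in $y$, and jointly in $(x,y)$. By interior estimates, $q$ extends holomorphically, in those space variables that lie in $Q$, to a fixed complex neighbourhood. The extension is bounded by a constant times a space-time integral of the kernel. Hence it is bounded by an integrable function $\bar q$ of the outcome, which can be taken constant on $\{1\}\times O$.

At real points $q\ge0$, so $|\nabla q|^2\le C\bar q\,q$ in these variables. Taylor's formula in the imaginary direction then shows that, at nearby complex arguments $z$,

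$$|q(z)|\le\operatorname{Re}q(z)+C\bar q\,|\operatorname{Im}z|^2 .$$

Fix all parameters except $t_j$, and let $t_j$ be complex with $|t_j|\le2$. Only arguments in $B_j$ move, and they move by at most $C\ell^{\beta+2}$. The density of transition $k$ still has integral 1, by analytic continuation. Its $L^1$ norm is therefore at most

$$1+C\ell^{2\beta+4}\big(1_{x_k\in B_j}+\ell^d\big).$$

The joint density thus has $L^1$ norm at most $\exp(CN\ell^{2\beta+4+d})\le C$. By Cauchy's inequality, its Taylor coefficient of order $i$ in $t_j$ has $L^1$ norm at most $C2^{-i}$.

Consequently, replacing $\nu_0$ by $\nu_1$ in one coordinate changes the law of the data by at most $C2^{-m}$ in total variation. Replacing all coordinates in turn changes it by at most $C\ell^{-d}2^{-m}$. This tends to 0 if $m$ is a large multiple of $\ln N$.

Suppose that an estimator had error below $c'\ell^\beta/m$ with probability above $2/3$ for every $t$, with $c'$ small. By Chebyshev's inequality, it would distinguish the two laws with total error probability at most $2/3+o(1)$. This is a contradiction. ∎

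### B.3 Proof of Theorem 5(b)

Let $\ell$ be the largest multiple of $\delta$ below $c_1(\delta^2/\ln\frac1\delta)^{1/3}$. Put

$$m=\lfloor1/(4\ell)\rfloor,\qquad z_j=\tfrac\delta2+j\ell,\qquad A_j=c_0\ell^{\beta+2}\Big(1-\frac{\delta^2}{4\ell^2}\Big)^{|j|}.$$

For $c_1$ small, $A_{m+1}\le c_0\delta^{\beta+2}$. Let $\chi$ be smooth and supported in $[-\frac12,\frac12]$, with $\chi(0)=1$ and $0\le\chi(z)\le1-z^2$ on that interval. Define

$$e(x)=\sum_{|j|\le m}A_j\,\chi\Big(\frac{x-z_j}\ell\Big)+\sum_{|j|=m+1}A_j\,\chi\Big(\frac{x-z_j}\delta\Big).$$

Then $\|e\|_{\beta+2,\mathbb R}\le Cc_0$.

In the first problem, both controls give a Brownian motion, so $V(x)=x$. In the second, control 1 makes $x(t)+e(x(t))$ a Brownian motion. That is,

$$a=(1+e')^{-2},\qquad f=-\tfrac12e''(1+e')^{-3}.$$

This model satisfies the bounds of B.1, and lies in $\Theta$ for small $c_0$. Each bump with $|j|\le\ell^2/\delta^2$ contributes at least $c\ell^{\beta+1}$ to $\int f^+$. By (17),

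$$V(0)\ge c\,\ell^{\beta+3}/\delta^2-C\ell^{2\beta}\ge c\,\delta^{2\beta/3}\big(\ln\tfrac1\delta\big)^{-1-\beta/3}.$$

We claim that every $\xi\in\Sigma^\delta$ admits points $\xi^-<\xi<\xi^+$ of $\bar O$ with $e(\xi^\pm)=e(\xi)$. If $e(\xi)=0$, take $\xi^\pm=\pm1$. Otherwise $\xi$ lies in a bump $j$ with $|j|\le m$, since the two narrow bumps vanish on the lattice. As $|\xi-z_j|\ge\delta/2$, we have $e(\xi)\le A_{|j|+1}$. Both neighbouring bumps reach this level, which proves the claim.

The sampling rule cycles through the pairs $(\xi,u)$, starts at $\xi$, and stops on leaving $(\xi^-,\xi^+)$. Then $T_n\to\infty$ almost surely. The map $x\mapsto x+e(x)$ translates $\xi^-$, $\xi$ and $\xi^+$ by the same amount. So the duration and the side of exit have the same joint law in the two problems, and the data are identically distributed. ∎
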